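# How Many Staggered Rollouts Fit in One Panel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Organizations often have more interventions to test than markets to test them in. We ask how many irreversible treatments can be rolled out together on $N$ units over $T$ periods if every effect must be estimated as precisely as in an optimal rollout of that treatment alone. With unit and time fixed effects, the answer for large panels is $\pi^2/3\approx3.29$ treatments per unit, however large $T$ is relative to $N$. Below this threshold we construct designs whose loss of precision vanishes. Above it, every design loses a constant fraction, and the optimal variance grows linearly in the number of treatments per unit. For $T=2,3,4,6$ the thresholds are exactly $1$, $2$, $5/2$ and $35/12$. Randomizing the rollouts independently loses precision at every positive ratio of treatments to units. The threshold $\pi^2/3$ persists under low-dimensional covariates, short carryover, or short-memory serial correlation.

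*Key words:* Experimental Design, Staggered Rollouts, Concurrent Experiments, Stepped Wedge, Plackett–Burman Designs

## 1. Introduction

A platform that experiments at the city level has one list of cities, which all its product teams share. Many product changes cannot be withdrawn after launch. For one such change, Xiong, Athey, Bayati and Imbens (2024), henceforth XABI, show that the best design under two-way fixed effects treats a fraction $(2t-1)/(2T)$ of the units in period $t$. This paper asks how many rollouts can share a panel before they cost one another precision.

For reversible treatments the answer is classical. Products of columns of Hadamard matrices of orders $N$ and $T$ give $(N-1)(T-1)$ orthogonal treatments, each individually optimal. Irreversible treatments have the same number of degrees of freedom available, so their capacity might also grow with $T$. On the other hand, each treatment switches at most once per unit, which suggests a capacity near $N$. Neither guess is correct.

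Our first contribution is a lower bound. More than a fraction $6/\pi^2$ of the useful variation in an optimal rollout lies in a fixed space of dimension at most $2N$. Hence at most $\pi^2N/3$ such rollouts can be orthogonal.

Our second and main contribution is a design that attains this bound asymptotically. It exploits a second meaning of $6/\pi^2$, the density of coprime pairs of integers. Table 1 collects the results.

| Setting | Treatments per unit at no asymptotic loss |
|---|---|
| Reversible treatments (Hadamard orders) | $T-1$ |
| Irreversible, $T=2,3,4,6$ | $1,\ 2,\ 5/2,\ 35/12$ |
| Irreversible, $T\to\infty$ | $\pi^2/3$ |
| Irreversible, independently randomized | $0$ |

**Table 1.** Capacity of a panel as $N\to\infty$.

Section 2 sets up the problem, Section 3 states the results, and Section 4 gives the construction. The proofs are in the appendices.

### 1.1. Related Literature

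Optimal rollouts of one treatment are derived by Lawrie et al. (2015), Girling and Hemming (2016) and XABI. The closest work on several treatments is in the stepped wedge literature. Lyons et al. (2017) compare layouts for two interventions, and Grayling et al. (2019) search numerically for multi-arm designs. Sundin and Crespi (2022) and Levy and Yamal (2026) give power calculations for specified designs. Xiong, Chin and Taylor (2023) study simultaneous experiments with reversible treatments. We know of no earlier result on how many irreversible treatments a panel can support without loss.

Our question is the panel analogue of the one answered by Hotelling (1944) and Plackett and Burman (1946), whose setting corresponds to $T=2$. Several of our tools are classical. The eigenvalue comparison is in the tradition of Kiefer (1975). We use the character matrices of Paley (1933), and we add arrays together as Bose and Bush (1952) do. The trigonometric identity behind Lemma 2 is well known, and similar sums over primitive vectors occur in the theory of modular units (Kubert and Lang 1981). What is new is their combination into optimal rollout designs.

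## 2. Model and Problem Statement

### 2.1. Data Model

There are $N\ge2$ units, $T\ge2$ periods and $m$ treatments.

**Assumption 1 (Additive Effects).** Outcomes satisfy
$$Y_{it}=\alpha_i+\beta_t+\sum_{j=1}^m\tau_jz^{(j)}_{it}+\varepsilon_{it},\qquad z^{(j)}_{it}\in\{-1,1\},\tag{1}$$
where the errors are uncorrelated, with mean zero and variance $\sigma^2$.

**Assumption 2 (Irreversibility).** $z^{(j)}_{it}\le z^{(j)}_{i,t+1}$ for all $i$, $j$ and $t<T$.

For $m=1$ this is the base model of XABI. A unit may receive several treatments. A design is described by the numbers $\theta_{ij}\in\{0,\dots,T\}$ of periods that unit $i$ spends without treatment $j$.

### 2.2. Objective

Let $P_n=I-\vec1\vec1^\top/n$ and $c_T=(T^2-1)/(3T)$. Define the normalized information matrix
$$G_{jk}=\frac{\langle P_NZ^{(j)}P_T,\;P_NZ^{(k)}P_T\rangle}{Nc_T}.$$
The best linear unbiased estimator of $\tau$ has covariance $\sigma^2G^{-1}/(Nc_T)$.

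Lemma 1 below shows that $G_{jj}\le1$, with equality for the linear rollout. So $\sigma^2/(Nc_T)$ is the benchmark variance of a treatment that has the panel to itself. We minimize the average *variance inflation*
$$V=\frac1m\operatorname{tr}G^{-1}\ \ge\ 1,$$
with $V=\infty$ if $G$ is singular. Write $V^*(N,T,m)$ for its minimum under Assumption 2.

## 3. Results

### 3.1. Capacity for Models without Covariates

Let $e_T(x)=\exp(2\pi\mathrm ix/T)$. For $f=1,\dots,T-1$, put
$$w_f=\frac{3}{(T^2-1)\sin^2(\pi f/T)}>\frac{3}{\pi^2f^2},\qquad E_f=\big[e_T(f\theta_{ij})\big]\in\mathbb C^{N\times m}.$$

**Lemma 1.** *The weights $w_f$ sum to one, and*
$$G=\frac1N\sum_{f=1}^{T-1}w_f\,E_f^*P_NE_f.\tag{2}$$

Only $\theta_{ij}$ modulo $T$ matters. Moreover, $G_{jj}=1$ exactly when the residues of treatment $j$ are equidistributed, as they are in the linear rollout.

**Theorem 1 (Lower Bounds).** *For all $N$, $T$ and $m$,*
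$$V^*\ge1+16\Big(w_1-\frac Nm\Big)_+^2\qquad\text{and}\qquad V^*\ge\frac{\pi^2}{72}\,\frac mN.$$

The next theorem is our main result.

**Theorem 2 (Capacity).** *Let $N,T\to\infty$ at arbitrary relative rates, with $m/N\to\kappa$.*

1. *If $\kappa<\pi^2/3$, there are designs with $G\succeq(1-o(1))I$. In particular, $V^*\to1$.*
2. *If $\kappa>\pi^2/3$, then $\liminf V^*\ge1+16(3/\pi^2-1/\kappa)^2>1$.*

In the first case, every effect and every linear combination of effects is asymptotically as precise as it would be with $m$ separate panels, each running one optimal rollout.

To treat short panels, define $\kappa_2=1$ and
$$\kappa_Q=2(1-Q^{-2})\prod_{p\mid Q,\ p\text{ prime}}(1-p^{-2})^{-1},\qquad Q\ge3.$$

**Theorem 3 (Fixed Horizon).** *Fix $T$, and let $N\to\infty$ with $m/N\to\kappa$. If $\kappa<\kappa_T$, there are designs with $G\succeq(1-o(1))I$. If $\kappa>1/w_1$, then $\liminf V^*>1$. For $T=2,3,4,6$ the two thresholds coincide and equal $1,\ 2,\ 5/2,\ 35/12$.*

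**Intuition.** In a long panel, frequencies $\pm1$ carry a share $6/\pi^2$ of each treatment's information, and they span only $2N$ real dimensions. Bessel's inequality therefore limits orthogonal optimal rollouts to $6m/\pi^2\le2N$. To approach equality, these two frequencies must fill their $2N$ dimensions evenly. All the other frequencies, despite their unequal weights, must fill the remaining dimensions to exactly the same level.

The following lemma arranges this. Call a vector in $\mathbb Z_Q^2$ *primitive* if it has order $Q$. Let $A_Q$ contain one vector from each set $\{a,-a\}$ of primitive vectors. Then $\kappa_Q=(Q^2-1)/|A_Q|$.

**Lemma 2.** *With the weights $w_f$ for $T=Q$, every nonzero $c\in\mathbb Z_Q^2$ satisfies*
$$\sum_{a\in A_Q}\ \sum_{f:\,fa=c}w_f=\frac1{\kappa_Q}.$$

Roughly, multiplication by a divisor $f$ of $Q$ compresses $\mathbb Z_Q^2$ by a factor $f^2$, which offsets the decay $w_f\asymp f^{-2}$.

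For example, $Q=4$ gives $(w_1,w_2,w_3)=(2/5,1/5,2/5)$ and
$$A_4=\{(1,0),(1,2),(0,1),(2,1),(1,1),(1,3)\}.$$
Each of the twelve vectors of order four is reached once, with weight $2/5$. Each of the three vectors of order two is reached twice, with weight $1/5$.

#### 3.1.1. Overview of the Proof of Theorem 2

Index treatments by $j\in\mathbb Z_Q^2$ and units by $a\in A_Q$, and use the dates $\theta_{aj}=\langle a,j\rangle$. The characters of $\mathbb Z_Q^2$ diagonalize the uncentered version of (2), and Lemma 2 makes all the nontrivial eigenvalues equal.

Two defects remain. Time effects remove some of this information, and the trivial character receives none. Section 4 repairs the first with Paley matrices and the second by applying the design recursively. Finally, Euler's product gives $\kappa_Q\to2\zeta(2)=\pi^2/3$ as $Q$ runs through the factorials.

**Remark 1.** The gain appears at moderate sizes. With $T=6$ and $N=494$, the construction accommodates $m=1332$ treatments with $V<1.16$ (Appendix B).

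### 3.2. Overloaded and Uncoordinated Designs

Beyond capacity, the variance grows linearly.

**Theorem 4 (Beyond Capacity).** *If $N,T\to\infty$ and $m/N\to\kappa\ge3$, then*
$$\frac{\pi^2\kappa}{72}\le\liminf V^*\le\limsup V^*\le\frac{\kappa+5}{6}.$$

The ratio of these bounds tends to $12/\pi^2<1.22$ as $\kappa\to\infty$. We do not determine the exact constant in this range.

Coordination is needed even below capacity. Let $p_j=\min\{x^\top Gx:x_j=1\}$ be the precision for $\tau_j$ relative to the benchmark. It equals $1/(G^{-1})_{jj}$ when $G$ is invertible.

**Proposition 1 (Independent Randomization).** *Let $2T$ divide $N$. Suppose each treatment follows the linear rollout, with its own independent, uniformly random ordering of the units. Put $\kappa'=(m-1)/(N-1)$ and $S_n=\sum_fw_f^n$. Then*
$$\mathbb E\,p_j\le1-\frac{\kappa'S_2^2}{S_2+\kappa'S_3}.$$
*As $T\to\infty$ and $\kappa'\to\kappa$, the right side tends to $1-7\kappa/(35+10\kappa)$.*

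Near $\kappa=\pi^2/3$, independently randomized rollouts thus lose at least a third of their precision on average, while coordinated ones lose none.

### 3.3. Extension to Covariates, Carryover and Serial Correlation

In the following models, $V$ is the average variance of the best linear unbiased estimators of the $m$ targets, divided by $\sigma^2/(Nc_T)$.

**Theorem 5.** *Let $N,T\to\infty$ with $m/N\to\kappa>0$. Under each of the following changes to (1), $V^*\to1$ if $\kappa<\pi^2/3$, and $\liminf V^*>1$ if $\kappa>\pi^2/3$.*

* **(a)** *There are $r=o(N)$ unit covariates or factor loadings, known to the designer. Their period-specific coefficients are either fixed unknowns or mean-zero random variables uncorrelated with the errors.*
* **(b)** *Each treatment also has $\ell=o(T)$ lagged effects, and the target is the sum of its direct and lagged effects.*
* **(c)** *The errors are independent across units and follow a fixed stationary law over time, with absolutely summable autocovariances and spectral density bounded away from zero. Here $\sigma^2$ is the long-run variance.*

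## 4. Algorithm

Fix a number of waves $Q\ge2$. In this section the weights $w_f$ are those for $T=Q$.

For a prime $q\equiv1\pmod Q$, choose a surjective homomorphism $\operatorname{ind}:\mathbb F_q^\times\to\mathbb Z_Q$. For $i\in\mathbb F_q\cup\{\infty\}$ and $k\in\mathbb F_q$, set
$$b_q(i,k)=\begin{cases}\operatorname{ind}(i-k)&i\notin\{k,\infty\},\\0&\text{otherwise.}\end{cases}$$

A *seed* is a set $A$ of vectors of order $Q$ in $\Lambda=\mathbb Z_Q^\nu$. Write $B=|\Lambda|$, and for $c\ne0$ let
$$\lambda(c)=\sum_{a\in A}\sum_{f:\,fa=c}w_f.$$

**Algorithm 1 (Coordinated Rollouts on $Q$ Periods).** The inputs are a seed $A$, a depth $h\ge1$ and an integer $M\ge2$.

1. Label $m=B^hM$ treatments by $j=(j_1,\dots,j_{h+1})\in\Lambda^h\times\{1,\dots,M\}$.
2. For $s=1,\dots,h$, let $q_s$ be the least prime with $q_s\ge m/B^s$ and $q_s\equiv1\pmod Q$. Identify the $m/B^s$ tuples $j_{>s}=(j_{s+1},\dots,j_{h+1})$ with distinct elements of $\mathbb F_{q_s}$.
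3. Form a group of $q_s+1$ units for each pair $(s,a)$ with $a\in A$. Form one more group for $(s,a)=(h,0)$.
4. For unit $i\in\mathbb F_{q_s}\cup\{\infty\}$ of group $(s,a)$, set
$$\theta_{ij}=\langle a,j_s\rangle+b_{q_s}(i,j_{>s})\pmod Q.$$

The algorithm uses $N_0=|A|\sum_s(q_s+1)+q_h+1$ units. Any further units receive arbitrary dates.

**Proposition 2.** *On $N\ge N_0$ units, Algorithm 1 gives*
$$G\succeq\frac mN\,(1-M^{-1/2})^2D.$$
*Here $D$ is Hermitian. Its eigenvalues are $\lambda(c)$, repeated $(m-M)/(B-1)$ times for each $c\ne0$, and $1$, repeated $M$ times.*

For a horizon $T\ge Q$, repeat each period $L=\lfloor T/Q\rfloor$ times and make no changes in the leftover periods. Repetition multiplies the unnormalized information by $L$, and extra periods cannot reduce it. The normalized matrices therefore satisfy
$$G_T\succeq\frac{Lc_Q}{c_T}\,G_Q\succeq(1-Q/T)(1-Q^{-2})\,G_Q.\tag{3}$$

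**Remark 2.** Within each group, every treatment's dates are equidistributed modulo $Q$, apart from two units. If residue zero is split evenly between always treated and never treated, each treatment asymptotically follows XABI's linear rollout on $Q$ waves. Only the orderings of the units are coordinated.

## 5. Concluding Remarks

A long panel supports $\pi^2/3$ irreversible treatments per unit at no asymptotic cost, and no more. This conclusion rests on additive, constant effects. We do not address interactions between treatments.

**Managerial Implications.** Extending an experiment improves precision, but it does not create room for an unlimited number of lossless rollouts. That room depends on the number of units and on scheduling launches jointly. Few launch dates are needed: by (3), six waves support $35/12\approx2.92$ treatments per unit while asymptotically retaining $35/36$ of the benchmark precision.

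**Future directions.** Two constants remain open: the capacity for fixed $T\notin\{2,3,4,6\}$, and the exact slope in Theorem 4.

## Appendix A: Lower Bounds

**Proof of Lemma 1.** Let $z_t$ be the path with $\theta$ untreated periods, and put
$$\psi_\theta(t)=z_t-\frac{2t-1}{T}+\frac{2\theta}{T}.$$
The two added terms are a time effect and a unit effect, so replacing paths by $\psi_\theta$ leaves $G$ unchanged. The vector $\psi_\theta$ is the cyclic shift by $\theta$ of $\psi_0(t)=1-(2t-1)/T$. It has mean zero and squared norm $c_T$.

For $\omega=e_T(f)\ne1$, direct summation gives $\sum_t\psi_\theta(t)\omega^{t-1}=2\omega^\theta/(1-\omega)$. By Parseval's identity,
$$\langle\psi_\theta,\psi_{\theta'}\rangle=c_T\sum_fw_f\,e_T\big(f(\theta'-\theta)\big).$$
Taking $\theta=\theta'$ gives $\sum_fw_f=1$. Summing against the entries of $P_N$ gives (2). ∎

**Lemma 3.** *Let $H\succeq0$ be $m\times m$ with trace $m$, and let $\kappa=m/N$. Let $u_1\ge\dots\ge u_p>0$ satisfy $p<\kappa$ and*
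$$0<\bar u:=1-\sum_lu_l\le(\kappa-p)u_p.$$
*Suppose that, for each $l\le p$, the $lN$ largest eigenvalues of $H$ sum to at least $m(u_1+\dots+u_l)$. Then*
$$\frac1m\operatorname{tr}H^{-1}\ge\frac1{\kappa^2}\Big[\sum_{l\le p}\frac1{u_l}+\frac{(\kappa-p)^2}{\bar u}\Big].$$

*Proof.* Let $\mu$ list $\kappa u_1,\dots,\kappa u_p$, each $N$ times, followed by $m-pN$ copies of $\kappa\bar u/(\kappa-p)$. This sequence is nonincreasing and sums to $m$.

The partial sums of the ordered eigenvalues dominate those of $\mu$ at $0,N,\dots,pN$ and $m$. Between these points the former are concave and the latter are linear. So the eigenvalues majorize $\mu$, and convexity of $1/x$ gives the claim. ∎

**Proof of Theorem 1.** Put $\kappa=m/N$ and
$$H=\frac1N\sum_fw_fE_f^*E_f\succeq G.$$
The $f$-th summand is positive semidefinite, with rank at most $N$ and trace $mw_f$. Hence the $lN$ largest eigenvalues of $H$ sum to at least $m$ times the sum of the $l$ largest weights, where that sum is one if $l\ge T-1$.

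*First bound.* Assume $\kappa w_1>1$, since otherwise there is nothing to prove. If $T\le3$, then $m>N(T-1)$ and $G$ is singular. If $T\ge4$, apply Lemma 3 with $u_1=u_2=w_1=w_{T-1}$:
$$V\ge\frac{(2/\kappa)^2}{2w_1}+\frac{(1-2/\kappa)^2}{1-2w_1}=1+\frac{(2w_1-2/\kappa)^2}{2w_1(1-2w_1)}\ge1+16(w_1-1/\kappa)^2.$$

*Second bound.* Since $V\ge1$, assume $\kappa\ge4$. Let $F=\lfloor\kappa/4\rfloor$ and $x=F+\frac12$. Take $p=2F$ and $u_{2f-1}=u_{2f}=3/(\pi^2f^2)$. The eigenvalue hypothesis holds because $w_f=w_{T-f}>3/(\pi^2f^2)$. Also,
$$\bar u=\frac6{\pi^2}\sum_{f>F}f^{-2}<\frac6{\pi^2x}\le(\kappa-2F)u_{2F}.$$
Lemma 3 gives
$$\frac{3\kappa^2}{\pi^2}V\ge2\sum_{f\le F}f^2+\frac{x(\kappa-2F)^2}{2}=\frac{(\kappa+1)^3-(\kappa+1-4x)^3-4x}{24}.$$
Here $\kappa+1-4x<3$ and $4x\le\kappa+2$. For $\kappa\ge4$ the numerator is therefore at least $\kappa^3$. ∎

## Appendix B: Optimal Designs

**Proof of Lemma 2.** For $d\mid Q$, the group $\mathbb Z_Q^2$ has $J(d)=d^2\prod_{p\mid d}(1-p^{-2})$ elements of order $d$. For $d\ge2$, let $C(d)$ be the sum of $\sin^{-2}(\pi g/d)$ over $1\le g<d$ coprime to $d$. For every $n\ge2$, Lemma 1 and counting give
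$$\sum_{d\mid n,\,d>1}C(d)=\frac{n^2-1}3,\qquad\sum_{d\mid n,\,d>1}J(d)=n^2-1.$$
By induction, $C(d)=J(d)/3$.

Let $c$ have order $d$. If $a$ is primitive and $fa=c$, then $f$ has order $d$ in $\mathbb Z_Q$. For each such $f$, the map $a\mapsto fa$ commutes with $GL_2(\mathbb Z_Q)$, which acts transitively on the vectors of each order. So $c$ has $J(Q)/J(d)$ primitive preimages. Summing over all primitive $a$ gives
$$\frac{J(Q)}{J(d)}\cdot\frac{3C(d)}{Q^2-1}=\frac{J(Q)}{Q^2-1}.$$

For $Q\ge3$, the involution $(a,f)\mapsto(-a,-f)$ preserves $fa$ and $w_f$, so restricting to $A_Q$ halves the sum. For $Q=2$, the set $A_Q$ contains all primitive vectors. In both cases the result is $|A_Q|/(Q^2-1)$. ∎

**Lemma 4.** *For $f\not\equiv0\pmod Q$, the matrix $R_f=[e_Q(fb_q(i,k))]$ satisfies*
$$R_f^*P_{q+1}R_f\succeq(\sqrt q-1)^2I.$$

*Proof.* The function $\chi=e_Q(f\operatorname{ind}(\cdot))$ is a nontrivial multiplicative character. Set $\chi(0)=0$. The circulant matrix $K=[\chi(i-k)]$ has zero row and column sums, and the standard character sum gives $K^*K=qI-\vec1\vec1^\top$. The matrix $R_f$ consists of $I+K$ and one row of ones.

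If $x\perp\vec1$, then $R_fx$ has sum zero, vanishes at $\infty$, and has norm at least $(\sqrt q-1)\|x\|$. The vector $P_{q+1}R_f\vec1$ is constant on $\mathbb F_q$, so it is orthogonal to $R_fx$. Its squared norm is
$$\frac{q(q-1)^2}{q+1}\ge(\sqrt q-1)^2\|\vec1\|^2.\qquad∎$$

**Proof of Proposition 2.** For $x\in\mathbb C^m$, define
$$y_{s,c}(j_{>s})=\sum_{j_1,\dots,j_s}e_Q(\langle c,j_s\rangle)\,x_j.$$
On group $(s,a)$, the vector $E_fx$ equals $R_fy_{s,fa}$, with $y_{s,fa}$ padded by zeros to length $q_s$. The sum of squares about the overall mean is at least the total of the within-group sums of squares. By (2) and Lemma 4,
$$Nx^*Gx\ge\sum_{s=1}^h(\sqrt{q_s}-1)^2\sum_{c\ne0}\lambda(c)\|y_{s,c}\|^2+(\sqrt{q_h}-1)^2\|y_{h,0}\|^2.$$

Put $y_{0,0}=x$. Parseval's identity on $\Lambda$ gives $\sum_c\|y_{s,c}\|^2=B\|y_{s-1,0}\|^2$. Iterating,
$$\|x\|^2=\sum_{s=1}^h\sum_{c\ne0}B^{-s}\|y_{s,c}\|^2+B^{-h}\|y_{h,0}\|^2.$$
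The vectors on the right have $m$ entries in total. After scaling, these entries are therefore the coordinates of $x$ in an orthonormal basis. Each $c\ne0$ contributes $\sum_sm/B^s=(m-M)/(B-1)$ coordinates, and $y_{h,0}$ contributes $M$.

Finally, $q_s\ge m/B^s\ge M$ implies $(\sqrt{q_s}-1)^2\ge mB^{-s}(1-M^{-1/2})^2$. ∎

**Proof of Theorems 2–4.** All the lower bounds follow from Theorem 1.

For the upper bounds, fix a seed with $\kappa_A:=(B-1)/|A|>\kappa$, and fix a depth $h$. By the prime number theorem in arithmetic progressions, $q_s\sim B^{h-s}M$ as $M\to\infty$. Hence
$$\frac{N_0}{B^hM}\to\rho_h:=\frac{1-B^{-h}}{\kappa_A}+B^{-h}.$$
Choose the largest $M$ with $N_0\le N$, and put $m'=B^hM$. Then $N/m'\to\rho_h$. For $h$ large, $1/\rho_h>\kappa$, so the design eventually has more than $m$ treatments.

Deleting surplus treatments replaces $G$ by a principal submatrix. This preserves any bound $G\succeq gI$ and increases no remaining variance. Deleting those with the largest variances therefore does not increase $V$.

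*Theorem 3.* Take $Q=T$ and $A=A_Q$. By Lemma 2, $\lambda(c)=1/\kappa_Q\le1$. Proposition 2 gives
$$G\succeq\frac{1-o(1)}{\kappa_Q\rho_h}\,I,$$
and $\kappa_Q\rho_h\to1$ as $h\to\infty$. The four listed values follow by substitution in $\kappa_T$ and $1/w_1$.

*Theorem 2.* Take $Q=n!$ and $A=A_Q$. Since $\kappa_Q\to\pi^2/3$, we have $\kappa_Q>\kappa$ for large $n$. By (3), the smallest eigenvalue of $G$ has lower limit at least $(1-Q^{-2})/(\kappa_Q\rho_h)$. Let $h\to\infty$ and then $n\to\infty$.

*Theorem 4.* Take $k=\lfloor\kappa\rfloor+1\ge4$, $Q=k+1$, $\Lambda=\mathbb Z_Q$ and $A=\{1\}$. Then $\kappa_A=k$ and $\lambda(c)=w_c$. Since $\sum_c\sin^2(\pi c/Q)=Q/2$, we have $\sum_c1/w_c=Q(Q^2-1)/6$. Apply Proposition 2 and (3), and let $h\to\infty$:
$$\limsup V^*\le\frac{Q(Q^2-1)}{6k^2(1-Q^{-2})}=\frac{(k+1)^3}{6k^2}\le\frac{k+4}6\le\frac{\kappa+5}6.\qquad∎$$

**Proof of Remark 1.** By the proof of Lemma 4, the eigenvalues of $R_f^*P_{q+1}R_f$ are $(q-1)^2/(q+1)$ and $q-1$ numbers $|1+g\omega|^2$. Here $g$ is a Gauss sum, of modulus $\sqrt q$, and $\omega$ is equidistributed over the roots of unity of some order $d\ge2$.

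Expanding the Poisson kernel shows that the mean of $|1+g\omega|^{-2}$ is at most
$$\frac{1}{q-1}\Big(1+2\sum_{n\ge1}q^{-nd/2}\Big)\le\frac{q+1}{(q-1)^2}.$$
So the inverse of $R_f^*P_{q+1}R_f$ has trace at most $q(q+1)/(q-1)^2$.

Take $Q=6$, $A=A_6$, $h=1$ and $M=q=37$. Then $N=13\cdot38$ and $m=36\cdot37$. As in Proposition 2, $G$ dominates a block diagonal matrix indexed by $c\in\mathbb Z_6^2$. Each block is $36/N$ times a nonnegative combination of the matrices $R_f^*P_{q+1}R_f$. The total weight is $12/35$ if $c\ne0$ and $1$ if $c=0$. Convexity of the trace of the inverse gives
$$V\le\frac{494}{36\cdot1332}\Big(35\cdot\frac{35}{12}+1\Big)\frac{37\cdot38}{36^2}<1.16.\qquad∎$$

## Appendix C: Independent Randomization

**Proof of Proposition 1.** Let $\tilde Z$ be the doubly centered linear rollout. Then $G$ is the Gram matrix of $m$ independent unit vectors with second-moment matrix
$$\Sigma=\frac{P_N}{N-1}\otimes\frac{\tilde Z^\top\tilde Z}{Nc_T}.$$
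The rows of $\tilde Z$ are the shifts $\psi_\theta$, each occurring equally often. So the second factor is circulant, with nonzero eigenvalues $w_f$. For distinct $j,k,l$, it follows that
$$\mathbb EG_{jk}^2=\operatorname{tr}\Sigma^2=\frac{S_2}{N-1},\qquad\mathbb EG_{jk}G_{kl}G_{lj}=\operatorname{tr}\Sigma^3=\frac{S_3}{(N-1)^2}.$$

Evaluate $x^\top Gx$ at $x_j=1$ and $x_k=-\gamma G_{jk}$ for $k\ne j$. This gives
$$\mathbb Ep_j\le1-2\gamma\kappa'S_2+\gamma^2(\kappa'S_2+\kappa'^2S_3).$$
Take $\gamma=S_2/(S_2+\kappa'S_3)$. Finally, $w_f\le f^{-2}$ for $f\le T/2$, so dominated convergence gives $S_2\to18\zeta(4)/\pi^4=1/5$ and $S_3\to54\zeta(6)/\pi^6=2/35$. ∎

## Appendix D: Extensions

**Proof of Theorem 5 for $\kappa<\pi^2/3$.** Fix $g<1$. Use the $Q$-wave design from the proof of Theorem 2, with $Q$ and $h$ large. Eventually it has $m'\ge m+\delta N$ treatments for some $\delta>0$, and $G_Q\succeq gI$. In each case we exhibit a linear unbiased estimator, based on the means over the $Q$ blocks of periods, with
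$$\limsup V\le\frac1{g(1-Q^{-2})}.$$
Letting $g\to1$ and $Q\to\infty$ then proves the claim.

(a) Project out the covariates and loadings in every block. In (2), this changes $P_N$ by a matrix of rank at most $r$, and hence changes $G_Q$ by a matrix of rank at most $d=(Q-1)r=o(N)$. The new information matrix has at most $d$ eigenvalues below $g$. It therefore dominates $g(I-WW^\top)$ for some $m'\times d$ matrix $W$ with orthonormal columns.

Avron and Boutsidis (2013) prove that, for such a $W$ and $d\le s\le m'$, some set $S$ of $s$ rows satisfies
$$\operatorname{tr}(W_S^\top W_S)^{-1}\le\frac{d(m'-d+1)}{s-d+1}.$$
With $s=m'-m$, this bound is $o(N)$. Delete the treatments in $S$. The Woodbury identity gives
$$\operatorname{tr}(I-W_{S^c}W_{S^c}^\top)^{-1}\le m+\operatorname{tr}(W_S^\top W_S)^{-1}=m+o(m).$$

(b) Discard the first $\ell$ periods of each block. The remaining data follow (1), with the cumulative effects as coefficients, and $(L-\ell)/L\to1$.

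(c) The $Q$ block means of a unit have covariance $(\sigma^2/L)(I_Q+o(1))$. Least squares on the block means thus has the same variances as before, up to a factor $1+o(1)$.

**Proof of Theorem 5 for $\kappa>\pi^2/3$.** In (a) and (b), additional nuisance parameters or noise cannot reduce the variance, so Theorem 1 applies.

For (c), let $\Omega$ be the error covariance of one unit, with autocovariances $\gamma_v$. Extended by zero, each $\psi_\theta$ is bounded by $1$ and has total variation at most $6$. Hence, uniformly in $\theta$,
$$\|(\Omega-\sigma^2I)\psi_\theta\|\le\sum_v|\gamma_v|\min\big(\sqrt{12|v|},\,2\sqrt T\big)=o(\sqrt T).$$
Since $\|\Omega^{-1}\|$ is bounded, $\|\sigma^2\Omega^{-1}\psi_\theta-\psi_\theta\|=o(\sqrt T)$ as well.

The generalized least squares information is a minimum over unit and time effects. Its normalized version is therefore dominated by
$$H'_{jk}=\frac{\sigma^2}{Nc_T}\sum_i\psi_{\theta_{ij}}^\top\Omega^{-1}\psi_{\theta_{ik}}.$$
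Let $H$ be as in the proof of Theorem 1. The trace norm of a product is at most the product of the Frobenius norms, so $H'-H$ has trace norm $o(m)$, uniformly over designs.

Thus $\operatorname{tr}H'=m+o(m)$, and the $2N$ largest eigenvalues of $H'$ sum to at least $(6/\pi^2-o(1))m$. The $N$ largest account for at least half of that sum. Rescale $H'$ to have trace $m$, and apply Lemma 3 with $u_1=u_2=3/\pi^2-o(1)$. This gives
$$\liminf V^*\ge1+16(3/\pi^2-1/\kappa)^2>1.\qquad∎$$
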